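# A Universal Bound on the Value of Perfect Information in Last-Mile Ride-Sharing with Poisson Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispatching policies for last-mile ride-sharing are commonly judged against a planner who knows all future requests. We study how much this knowledge can be worth when a fixed fleet serves batches of passengers from a hub, trips cannot be interrupted, and the cost is total journey time. Assume time-homogeneous Poisson demands and metric travel times. We prove that if arrival rates and travel times are both reduced by a fraction $\epsilon$, some online policy has expected cost $O(\epsilon^{-1}\log^3(1/\epsilon))$ times the perfect-information cost of the original system. The constant does not depend on the network, the demand profile, the fleet size, the vehicle capacity, the load, or the horizon. A factor of order $1/\epsilon$ is necessary, even for one vehicle with two seats. The proof aggregates the informed planner's states until they carry little entropy, and then converts that entropy into waiting time. The policy may hold a request for many periods, and we do not claim that it can be computed efficiently.

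## 1 Introduction

Shared vehicles can extend the reach of a train station to the neighborhoods around it. Their operator faces the same decision after every train: which passengers should leave now, and which should wait for better companions? A poor choice either wastes seats or ties up a vehicle that is about to be needed.

Agussurja et al. (2018) formulate this decision as a Markov decision process (MDP) and solve it approximately by state aggregation. Since the optimal policy is out of reach, they compare their solution with the optimum of the deterministic problem in which all demands are known in advance. On small instances they report 75% to 89% of optimality by this measure. Such a comparison mixes the loss due to approximation with the loss due to not knowing the future, which no solution method can recover. This paper asks how large the second loss can be.

There are reasons to expect it to grow with the system. An informed planner can hold exactly those passengers whose companions are about to arrive, assemble large groups with compatible destinations, and start long trips just before quiet periods. Delaying all requests by a common amount does not imitate such a planner cheaply, because a single trip may combine passengers whose waits differ by many orders of magnitude.

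We show that a small operating slack nevertheless limits this advantage on every network. Our contributions are as follows:

- **Upper bound.** For time-homogeneous Poisson demands, we reduce arrival rates and travel times by a fraction $\epsilon$. The optimal online cost is then at most $O(\epsilon^{-1}\log^3(1/\epsilon))$ times the original perfect-information cost, with an absolute constant (Theorem 1).

- **Tightness.** The factor cannot be smaller than order $1/\epsilon$. In particular, no universal factor exists without slack (Theorem 2).

- **Method.** We bound the value of foresight by the entropy of the informed planner's state. With additive error terms, the argument also covers other batch-size distributions and a general class of controlled queues (Corollaries 1 and 2).

## 2 Literature Review

Our work is related to stochastic dispatching and to the comparison of online and offline decisions. We review both and then credit the techniques that we borrow.

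The delivery dispatching problem goes back to Minkoff (1993). For last-mile systems with batch arrivals, Wang and Odoni (2016) develop queueing approximations, and Agussurja et al. (2018) compute policies. Bertsimas and van Ryzin (1993) give heavy-traffic bounds on the system time of capacitated vehicles in the Euclidean plane. These works do not give a general bound on the distance between the optimal policy and the perfect-information optimum. Information relaxation (Brown et al. 2010) provides lower bounds for general MDPs, but their quality has to be established for each problem.

Spencer et al. (2014) show that future information can reduce delay in an admission-control queue by an unbounded factor in heavy traffic. Bray (2026) and Christou et al. (2026) study how much lookahead is needed in a loss system and in a batching system. The closest guarantees to ours are those of Mari et al. (2022, 2024). Under Poisson arrivals, they bound the ratio of expected online cost to expected offline cost by a constant, for metric matching with delays and for aggregation on trees. In those models service can always be bought at a price. With a fixed fleet, a constant-factor increase in driving can make the system unstable, and each trip blocks later ones.

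Giving the online algorithm extra speed is due to Kalyanasundaram and Pruhs (2000). For single-depot delivery with adversarial arrivals, Guo et al. (2021) obtain ratio $O(1/\epsilon)$ at speed $1+\epsilon$ for the *maximum* journey time. For total flow time without preemption, constant extra speed does not give deterministic algorithms a bounded ratio, even on one machine (Lucarelli et al. 2016). We know of no earlier bound for total journey time with a fixed fleet that is independent of both the network and the capacity.

Our count of representative states adapts the argument of Lovett et al. (2020) that few terms of a decision list remain useful after a mild random restriction. Proposition 4 is a point-process form of the principle that side information increases a gambler's growth rate by at most its entropy (Barron and Cover 1988). Proposition 5 combines the quadratic argument of Kingman (1962) with a telescoping of forecasts, as in McLeish (1975).

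## 3 Planning Framework

Section 3.1 illustrates the value of foresight informally. Section 3.2 gives the model, and Section 3.3 states the results.

### 3.1 Motivating Example

Consider a hub with $N$ separate roads, one destination on each, and a vehicle with two seats. About one passenger arrives per period, with a uniform destination. Sharing saves time only for passengers with the same destination. Suppose that the vehicle keeps up only if a fraction of order $\epsilon$ of the passengers share.

If an online policy holds $y$ passengers, a new passenger finds a companion with probability at most $y/N$. The policy must therefore hold about $\epsilon N$ passengers. An informed planner holds only those whose companion will arrive within about $\epsilon N$ periods. They form a fraction of about $\epsilon$, so only about $\epsilon^2N$ are waiting at a time. Foresight is thus worth a factor of about $1/\epsilon$. Our main result says that larger vehicles, larger fleets, and more complicated networks add at most logarithmic factors.

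### 3.2 Formulation

**Demands.** Let $\mathcal L$ be a finite set of destinations and $o$ the hub. Travel times are given by a metric $d$ on $\mathcal L\cup\{o\}$. The time between batches is the unit of time, and period $t=1,2,\dots$ is the interval $[t,t+1)$. Batch $t$ arrives at time $t$. It contains a Poisson number of requests with mean $\lambda_x>0$ for each $x\in\mathcal L$, and all these numbers are independent. Request $j$ has arrival time $a_j$ and destination at distance $r_j>0$ from the hub.

**Vehicles.** There are $K$ identical vehicles of capacity $Q\le\infty$, initially at the hub. A vehicle at the hub may leave at any time with up to $Q$ waiting passengers. It delivers them in a chosen order and returns. A trip cannot be changed after departure. Requests are never dropped, and there is no deadline for assigning them to trips. In this last respect we follow the deterministic benchmark of Agussurja et al. (2018), not their two-period rule.

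**Costs.** The cost of period $t$ is the total time that passengers spend waiting at the hub during that period, plus the riding times of those who depart in it. The objective is the sum of the period costs with weights $\gamma_t$. We allow a finite horizon, $\gamma_t=\mathbf 1\{t\le h\}$, or discounting, $\gamma_t=\gamma^t$ with $0<\gamma<1$.

**Benchmarks.** Let $V^{\rm PI}$ be the expected optimal cost when all batches are known in advance. The *$\epsilon$-slack system* has arrival rates $(1-\epsilon)\lambda_x$ and travel times $(1-\epsilon)d$. Let $V^{\rm on}(\epsilon)$ be its optimal expected cost over online policies, which know the rates and may randomize but see only the batches that have arrived.

### 3.3 Main Results

**Theorem 1** *There is an absolute constant $C$ such that, for every instance of the above model, every horizon or discount factor, and every $0<\epsilon\le1/3$,*
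$$V^{\rm on}(\epsilon)\le \frac{C\ln^3(1/\epsilon)}{\epsilon}\,V^{\rm PI}.$$

Since $C$ does not depend on the horizon, the inequality also holds for the upper limits of the costs per period.

**Theorem 2** *There is an absolute constant $c>0$ such that, for every $0<\epsilon\le 1/40$, some instance with $K=1$ and $Q=2$ satisfies*
$$V^{\rm on}(0)\ge V^{\rm on}(\epsilon)\ge \frac c\epsilon\,V^{\rm PI}$$
*for all sufficiently long finite horizons.*

## 4 Solution Approach

Our policy runs an informed planner on *virtual* demands and places real passengers in the seats of virtual ones. The planner's decisions reveal information about future virtual demands, so the seats do not always appear when real passengers need them. We control this effect in three steps:

1. *Discretization of vehicle states.* Return times are rounded so that the state of the fleet has a short description.

2. *Representative states.* A small random fraction of the virtual requests are dummies. They allow the planner to use a restricted family of states with low entropy.

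3. *Seat booking.* Real passengers book current or future virtual seats. The resulting delay is bounded in terms of that entropy.

Throughout this section, the weights satisfy $\gamma_1\ge\dots\ge\gamma_h>0$ and vanish after period $h$. We set
$$\Lambda=\ln(1/\epsilon)\ge1,\qquad \delta=\epsilon/2,\qquad \theta=\epsilon/(2-\epsilon),$$
so that $(1-\delta)(1-\theta)=1-\epsilon$. Virtual batches have the original rates $\lambda_x$. Their requests are labeled by period, destination, and a serial number.

### 4.1 Discretization of Vehicle States

A *$t$-plan* schedules the virtual requests in periods $1,\dots,t$ with the reduced travel times. In each period, each vehicle starts its trips for that period as early as possible, subject to the following rule.

Suppose that a trip is not back by the end of its departure period. Let $j$ be its farthest passenger, with ties broken by label. Let $m$ be the least integer for which $a_j+m\epsilon r_j$ is at least the return time. The trip receives the *tag* $(j,m)$, and its vehicle is regarded as unavailable until the *declared time* $a_j+m\epsilon r_j$.

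The state after period $t$ is a pair $(Y,v)$. Here $Y$ is the set of waiting requests, and $v$ is the set of tags whose declared times exceed $t+1$. Define
$$\kappa(v)=\sum_{(j,m)\in v}3\ln m .$$
A $t$-plan with period costs $c_u$ and tag sets $v_u$ has *score* $\sum_{u\le t}\gamma_u(c_u+\kappa(v_u)/\Lambda)$.

Let $w_t$ be the sum of $m^{-3}$ over all pairs $(j,m)$ with $a_j\le t$ and $a_j+m\epsilon r_j>t+1$. Summing over the possible tag sets after period $t$ gives
$$\sum_v e^{-\kappa(v)}\le\prod_{(j,m)}(1+m^{-3})\le e^{w_t}.\tag{1}$$

**Proposition 1** *Fix the virtual batches and a schedule of cost $V$ for the original travel times. Then some $h$-plan has score at most $145V$. Moreover, $\sum_t\gamma_tw_t\le2V$.*

**Proof.** Keep the passengers, route, vehicle, and departure period of each trip, and keep the order of each vehicle's trips. We claim that a trip originally departing at time $b$ in period $t$ can now depart by time $(1-\epsilon)b+\epsilon t$, which lies in $[t,b]$.

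This is clear for a vehicle's first trip. Otherwise, let the preceding trip have original departure time $b_0$, period $t_0$, and duration $\ell_0$. By induction it is now back by
$$(1-\epsilon)(b_0+\ell_0)+\epsilon t_0\le(1-\epsilon)b+\epsilon t_0 .$$
If $t_0=t$, it has no tag and the claim follows. If $t_0<t$, its farthest distance $r$ satisfies $2r\le\ell_0<t+1-t_0\le2(t-t_0)$. Rounding then adds at most $\epsilon r\le\epsilon(t-t_0)$, and the claim follows again. The plan is therefore feasible, and no period cost increases.

Next consider a trip with tag $(j,m)$ and period $t$. In the original schedule, let $b$ be its departure time, $\ell$ its duration, and $R$ the total riding time of its passengers. Put $W=b-a_j$ and $D=W+\ell$.

Let the original riding times be $u_1\le\dots\le u_n$, with $u_0=0$. Then $u_i-u_{i-1}\le2r_j$ and $\ell\le2u_n$. Hence
$$\ell\le2R,\qquad \ell^2\le4\sum_i(u_i-u_{i-1})(u_i+u_{i-1})\le16r_jR .$$

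Since the trip is tagged, $(1-\epsilon)(b+\ell-t)>1$. Thus $\ell>\epsilon$ and $D>1$, so $\hat\ell=\max\{\ell,1\}$ is at most both $D$ and $\ell/\epsilon$. The declared time is at most $(1-\epsilon)(b+\ell)+\epsilon t+\epsilon r_j\le b+\ell$. It follows that $m\le D/(\epsilon r_j)$ and that the tag appears in at most $\lceil\ell\rceil\le2\hat\ell$ states. Also,
$$\hat\ell\ln m\le \hat\ell\ln\frac D{\hat\ell}+3\hat\ell\Lambda+\hat\ell\ln\frac{\epsilon^2\hat\ell}{r_j}\le D+3D\Lambda+\frac{\ell^2}{r_j}\le24\Lambda(W+R).$$
The tag therefore adds at most $144\gamma_t(W+R)$ to the score. The passengers of this trip contribute at least $\gamma_t(W+R)$ to $V$, which proves the first statement.

For the second, let $g_j(y)=\int_{a_j}^{a_j+y}\gamma_{\lfloor u\rfloor}\,du$. This function is concave and nondecreasing, with $g_j(0)=0$. Request $j$ contributes at least $g_j(r_j)$ to $V$, whether or not it is served. Therefore
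$$\sum_t\gamma_tw_t\le\sum_j\sum_{m\ge1}m^{-3}g_j(mr_j)\le\sum_jg_j(r_j)\sum_{m\ge1}m^{-2}\le2V.\qquad\square$$

The rest of this section uses only (1), Proposition 1, and the following properties of plans.

- **(P1)** Given the batches, there are finitely many $t$-plans. Each consists of a $(t-1)$-plan followed by one *action*.
- **(P2)** The cost of a period is at least the number of requests left waiting.
- **(P3)** Requests with the same destination are interchangeable. An action can be executed from the same $v$ when some of the requests are absent, with the same next $v$ and at no greater cost.

For (P3), a vehicle skips unnecessary stops and waits at the hub until its planned time.

### 4.2 Representative States

Mark each virtual request independently as a *dummy* with probability $\delta$, and call the other requests *seats*. Let $U_t$ be the set of dummies in the first $t$ batches. Let $\omega_t$ denote these batches together with their marks.

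Order the $t$-plans by score. Break ties by a fixed rule that depends neither on the marks nor on later batches. Let $\mathrm{Best}_t(Y,v)$ be the first $t$-plan whose final state is $(Y',v)$ for some $Y'\subseteq Y$, if there is one.

We call $(Y,v)$ *representative* in period $t$ if $\mathrm{Best}_t(Y\cup U_t,v)$ ends in exactly $(Y,v)$. In such a state, permission to leave more dummies waiting would not improve the past. Algorithm 1 works backward from the horizon and visits only representative states.

**Algorithm 1** RepresentativePlan

1. Let $\sigma_h$ be the first $h$-plan in the order.
2. For $t=h,\dots,1$:
   - Record the final state $s_t=(Y_t,v_t)$, the last action $\alpha_t$, and the last period cost $c_t$ of $\sigma_t$.
   - Let $(Y',v')$ be the state of $\sigma_t$ after period $t-1$.
   - Set $\sigma_{t-1}=\mathrm{Best}_{t-1}(Y'\cup U_{t-1},v')$.

Let $H_t=H(s_t\mid\omega_t)$ be the conditional entropy of the recorded state, in natural units. The initial state $s_0$ is fixed, so $H_0=0$.

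**Proposition 2** *The output of Algorithm 1 has the following properties.*

*(a) Executing $\alpha_1,\dots,\alpha_h$ on any subset of the seats is feasible and costs at most $c_t$ in period $t$.*

*(b) The recorded states and actions of periods $1,\dots,t$ are determined by $(\omega_t,s_t)$.*

*(c) We have $\mathbf E\sum_t\gamma_tc_t\le145V^{\rm PI}$ and $\sum_t\gamma_tH_t\le292\Lambda V^{\rm PI}$.*

**Proof.** The first $t-1$ periods of $\sigma_t$ form a candidate for $\sigma_{t-1}$. Thus $\sigma_{t-1}$ exists, and
$$\mathrm{score}(\sigma_t)\ge\mathrm{score}(\sigma_{t-1})+\gamma_t\big(c_t+\kappa(v_t)/\Lambda\big).$$
Summing and applying Proposition 1 gives
$$\mathbf E\sum_t\gamma_t\big(c_t+\kappa(v_t)/\Lambda\big)\le145V^{\rm PI}.\tag{2}$$

For (a), suppose inductively that the seats waiting after period $t-1$ belong to $Y_{t-1}$. Since $Y_{t-1}\subseteq Y'\cup U_{t-1}$, they belong to $Y'$. Also $v_{t-1}=v'$. By (P3), action $\alpha_t$ can be executed at cost at most $c_t$, and the seats left waiting belong to $Y_t$.

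For (b), observe that
$$\sigma_t=\mathrm{Best}_t(Y_t\cup U_t,v_t).$$
Indeed, $\sigma_t$ belongs to the class of plans on the right, and it was chosen first from a class containing that one. So $s_t$ is representative, and $(\omega_t,s_t)$ determines $\sigma_t$ and all remaining iterations.

For (c), fix the batches and a pair $(Y,v)$, leaving the marks random. Conditional on $Y\subseteq U_t$, the set $U_t$ has the unconditional law of $Y\cup U_t$. Therefore
$$\delta^{|Y|}\Pr\big((Y,v)\text{ is representative}\big)=\Pr\big(\mathrm{Best}_t(U_t,v)\text{ ends in }(Y,v)\big).$$
For fixed $v$, the events on the right are disjoint. By (1), the sum
$$S_t=\sum_{(Y,v)\text{ representative}}\delta^{|Y|}e^{-\kappa(v)}$$
thus has expectation at most $e^{w_t}$ given the batches.

The terms of this sum, divided by $S_t$, form a probability distribution determined by $\omega_t$. Entropy is at most cross-entropy, so
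$$H_t\le\mathbf E\big[|Y_t|\ln(1/\delta)+\kappa(v_t)+\ln S_t\big]\le2\Lambda\,\mathbf E\big[c_t+\kappa(v_t)/\Lambda\big]+\mathbf Ew_t .$$
The second step uses (P2) and Jensen's inequality. Now apply (2) and Proposition 1. $\square$

### 4.3 Seat Booking

We first define a coupling in which the real requests are generated from the virtual ones. We then show that it describes an online policy.

Let the virtual batches continue after period $h$, although Algorithm 1 ignores the later ones. Give each seat of batch $t$ an independent uniform *position* in $(t-1,t]$. The positions for destination $x$ form a Poisson process of rate $\mu_x=(1-\delta)\lambda_x$, which we call *line $x$*. Each line is read from left to right by a pointer that starts at zero. Reading reveals positions but not labels.

Let $\mu_xz_x(u)$ be the conditional intensity of a seat at position $u$ of line $x$, given everything revealed before that position is read. Given $\omega_h$ and the revealed information, the unread seats of a batch $p\le h$ are independent and uniform on the unread part of its interval. Hence, for $p-1<u<p$,
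$$z_x(u)=\frac{\mathbf E[\text{number of seats of line }x\text{ in }[u,p]\mid\text{revealed information}]}{\mu_x(p-u)} .$$
Beyond $h$ we have $z_x(u)=1$.

**Algorithm 2** BookSeats (period $t=1,\dots,h$)

1. For each $x$ in turn, read line $x$ until the integral of $z_x$ over the newly read stretch reaches $1-\theta$. Each seat found is booked by a real request for $x$ arriving at time $t$.
2. Advance every pointer that is short of $t$ to position $t$. Seats found in this step remain empty.
3. Reveal $\omega_t$, $s_t$, and $\alpha_t$. Identify the real requests booked at positions in $(t-1,t]$ with distinct seats of virtual batch $t$ having the same destinations. Execute $\alpha_t$.

Every pointer is at or beyond $t-1$ when period $t$ begins. A real request therefore never books a seat in an earlier batch.

We use two standard facts about simple point processes with intensities (Brémaud 1981, Chapter II).

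- *Compensation.* The expected sum of a bounded predictable weight over the points equals the expected integral of that weight against the intensity, provided that the weighted region has a finite expected number of points.
- *Time change.* If the integrated intensity tends to infinity, the number of points found before it reaches a fixed level $a$ is Poisson with mean $a$, independently of the initial information.

**Proposition 3** *Algorithm 2 has the law of a randomized online policy for the $\epsilon$-slack system.*

**Proof.** Apply the time-change fact to each line in Step 1. Conditional on everything revealed earlier, the number of new real requests for $x$ is Poisson with mean $(1-\theta)\mu_x=(1-\epsilon)\lambda_x$. Real batch $t$ thus has the required law and is independent of all information revealed in earlier periods.

An online policy can store that information internally. On observing batch $t$, it samples everything revealed in period $t$ from its conditional law given the stored information and the observed batch. By induction, this reproduces the law of Algorithm 2. The actions are feasible by Proposition 2(a). $\square$

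### 4.4 Information and Delay Analysis

Let $\mathcal G_t$ be the information available after Step 2 of period $t$, and let $\mathcal G_t$ be trivial for $t\le0$. Define
$$Z_{x,t}=\int_{t-1}^tz_x(u)\,du,\qquad \varphi(z)=z\ln z-z+1 .$$
The variable $Z_{x,t}$ measures the supply of seats in batch $t$ relative to its usual level. It is $\mathcal G_t$-measurable, and it has mean one by compensation. We first show that the entropy of a single state bounds all predictable departures from that level, summed over destinations and future periods.

**Proposition 4** *For $1\le t\le h$,*
$$\sum_x\mu_x\sum_{p=t}^h\mathbf E\,\varphi\big(\mathbf E[Z_{x,p}\mid\mathcal G_t]\big)\le H_{t-1}.$$

**Proof.** For $u\in(t-1,h]$, put $\hat z_x(u)=\mathbf E[z_x(u)\mid\mathcal G_t]$. This equals $z_x(u)$ if $u$ is read in period $t$ or earlier. Let $f_x(u)$ be $\ln\hat z_x(u)$ truncated to $[-M,M]$. Then $f_x(u)$ is $\mathcal G_t$-measurable, and it is also known when position $u$ is about to be read. Define
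$$\Gamma=\sum_x\Big(\sum_{\text{seats }u\in(t-1,h]\text{ of line }x}f_x(u)-\mu_x\int_{t-1}^h\big(e^{f_x(u)}-1\big)du\Big).$$
Compensation, followed by conditioning on $\mathcal G_t$, gives
$$\mathbf E\Gamma=\sum_x\mu_x\mathbf E\int_{t-1}^h\big(\hat z_xf_x-e^{f_x}+1\big)du.\tag{3}$$

Let $\mathcal P$ consist of $\omega_{t-1}$ and the positions of its seats. The lines beyond $t-1$ are Poisson processes independent of $\mathcal P$. Put $q(s)=\Pr(s_{t-1}=s\mid\omega_{t-1})$.

For each $s$ with $q(s)>0$, replay Algorithm 2 through Step 2 of period $t$, using the earlier states and actions determined by $(\omega_{t-1},s)$. This is possible by Proposition 2(b). Then read the remaining parts of the lines up to $h$. We fix measurable versions of $z$ and $\hat z$ as functions of the revealed history, with $z=1$ beyond $h$, so that the replay is defined on every history. Let $\Gamma_s$ be the resulting value of $\Gamma$. Then $\Gamma=\Gamma_{s_{t-1}}$ almost surely.

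For fixed $s$ and $\mathcal P$, the replay explores independent Poisson processes. Its reading order and its bounded weights depend only on what it has already read. The Poisson exponential martingale therefore gives $\mathbf E[e^{\Gamma_s}\mid\mathcal P]\le1$. By Jensen's inequality,
$$\mathbf E\Gamma-H_{t-1}=\mathbf E\ln\big(q(s_{t-1})e^{\Gamma}\big)\le\ln\mathbf E\sum_sq(s)e^{\Gamma_s}\le0 .$$
As $M\to\infty$, the integrand in (3) is nonnegative and increases to $\varphi(\hat z_x)$. Convexity of $\varphi$, applied on each unit interval, completes the proof. $\square$

Let $B_t$ be the number of real requests that have arrived by time $t$ and hold a booking beyond position $t$. These requests spend period $t$ waiting for their virtual batch.

**Proposition 5** *Let $L=\lceil\log_2(1/\theta)\rceil$. Then*
$$\sum_t\gamma_t\mathbf EB_t\le\frac{144L^2+585}{\theta}\sum_t\gamma_tH_t .$$

**Proof.** Nonincreasing weights are nonnegative combinations of the sequences $\mathbf 1\{t\le h'\}$ with $h'\le h$. It is therefore enough to prove the unweighted inequality for each such $h'$. All sums over periods below run up to $h'$.

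*Step 1: two queueing bounds.* For a sequence $\xi$, define
$$\mathcal R[\xi]_t=\max_{0\le p\le t}\sum_{p<u\le t}\xi_u .$$
This solves $q_t=(q_{t-1}+\xi_t)^+$ with $q_0=0$. The map $\mathcal R$ is monotone and subadditive. Let $\eta>0$.

If $\xi\ge0$, summing the increments of $\mathcal R[\xi-\eta]$ gives
$$\#\{t:\mathcal R[\xi-\eta]_t>0\}\le\frac1\eta\sum_t\xi_t.\tag{4}$$
If instead $\xi$ is bounded and adapted, with $\mathbf E[\xi_t\mid\mathcal G_{t-n}]=0$, then
$$\sum_t\mathbf E\,\mathcal R[\xi-\eta]_t\le\frac n{2\eta}\sum_t\mathbf E\xi_t^2.\tag{5}$$
For $n=1$, the queue $q=\mathcal R[\xi-\eta]$ satisfies $q_t^2+2\eta q_t\le(q_{t-1}+\xi_t)^2$. Taking expectations and summing proves (5). For general $n$, split $\xi-\eta$ by residue classes modulo $n$ and use subadditivity. Each class falls under the case $n=1$, and its queue keeps each value for at most $n$ periods.

*Step 2: the booking queue.* Fix a destination and omit its index. Let $m_t$ be the integral of $z$ from $t$ to the pointer after period $t$. By compensation, this destination contributes $\mu\,\mathbf Em_t$ to $\mathbf EB_t$. Steps 1 and 2 of Algorithm 2 give
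$$m_t=(m_{t-1}+1-\theta-Z_t)^+,\qquad m_0=0 .$$

For $k\ge0$, define the forecast $F^k_t=\mathbf E[Z_t\mid\mathcal G_{t-2^k+1}]$. Each period up to $t$ adds at most one to the integral of $z$ read beyond position $t$. Hence, if $m_t>2^k-1$, the pointer had already passed $t$ in period $t-2^k+1$, and so $Z_t=F^k_t$. Induction on $t$ now yields
$$(m_t-2^k+1)^+\le\mathcal R[1-\theta-F^k]_t.\tag{6}$$
In words, a long booking queue can only be sustained by shortages that were known long in advance.

Put
$$I=\sum_{1\le p\le t\le h'}\mathbf E\varphi\big(\mathbf E[Z_t\mid\mathcal G_p]\big),\qquad J_k=\sum_t\mathbf E\varphi(F^k_t).$$
By Jensen's inequality, $\sum_t\mathbf E\varphi(\mathbf E[Z_t\mid\mathcal G_{t-n}])$ is nonincreasing in the lag $n$. Its sum over $n\ge0$ is $I$. Therefore
$$J_{k+1}\le J_k,\qquad\sum_{k\ge0}2^kJ_k\le2I.\tag{7}$$

*Step 3: forecast revisions.* Let $\Psi(y)=\min\{y^2,|y|\}$. We use the elementary inequalities
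$$\Psi(z-1)\le3\varphi(z),\qquad\Psi(y-y')\le4\Psi(y)+4\Psi(y'),\qquad\Big(1-z-\frac\theta3\Big)^+\le\frac3{2\theta}\varphi(z).$$
The first and third follow from $\varphi(1-y)\ge y^2/2$ for $0\le y\le1$ and $\varphi(1+y)\ge y^2/(2+2y/3)$ for $y\ge0$.

The difference $D^i_t=F^{i+1}_t-F^i_t$ has mean zero given $\mathcal G_{t-2^{i+1}}$, and $\sum_t\mathbf E\Psi(D^i_t)\le24J_i$. Define
$$A^i_t=D^i_t\mathbf 1\{|D^i_t|\le1\}-\mathbf E\big[D^i_t\mathbf 1\{|D^i_t|\le1\}\mid\mathcal G_{t-2^{i+1}}\big].$$
Then $D^i_t-A^i_t$ is the similarly centered version of $D^i_t\mathbf 1\{|D^i_t|>1\}$. Consequently,
$$\sum_t\mathbf E(A^i_t)^2\le24J_i,\qquad\sum_t\mathbf E|D^i_t-A^i_t|\le48J_i .$$
Telescoping the forecasts gives
$$1-\theta-F^k_t\le\sum_{i=k}^{k+L-1}\Big(A^i_t-\frac\theta{3L}\Big)+\Big(\zeta^k_t-\frac\theta3\Big),$$
where
$$\zeta^k_t=\sum_{i=k}^{k+L-1}|D^i_t-A^i_t|+\Big(1-F^{k+L}_t-\frac\theta3\Big)^+ .$$

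*Step 4: summing over scales.* Insert this decomposition into (6). Apply (5) to each $A^i$ with $n=2^{i+1}$, and apply (4) to $\zeta^k$. We obtain
$$\sum_t\mathbf E\min\{(m_t-2^k+1)^+,2^k\}\le\sum_{i=k}^{k+L-1}\Big(\frac{72L}\theta2^i+\frac{144}\theta2^k\Big)J_i+\frac9{2\theta^2}2^kJ_{k+L}.$$
The minima on the left sum over $k\ge0$ to $m_t$. Using (7) and $2^{-L}\le\theta$, we get
$$\sum_t\mathbf Em_t\le\frac{144L^2+576+9}\theta\,I .$$
Finally, Proposition 4 gives $\sum_x\mu_xI_x\le\sum_{t\le h'}H_{t-1}\le\sum_{t\le h'}H_t$. $\square$

## 5 Performance Comparison

We now prove the two theorems and then extend the upper bound to other systems.

### 5.1 The Upper Bound

**Proof of Theorem 1.** Suppose first that the weights vanish after period $h$. By Proposition 3, Algorithm 2 defines an online policy. By Proposition 2(a), its cost in period $t$ is at most $c_t+B_t$. Propositions 2(c) and 5 give
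$$V^{\rm on}(\epsilon)\le\Big(145+\frac{292\Lambda(144L^2+585)}\theta\Big)V^{\rm PI}.$$
Since $\theta\ge\epsilon/2$ and $L=O(\Lambda)$, this is the stated bound.

For discounted costs, apply this inequality to the weights $\gamma^t\mathbf 1\{t\le h\}$. Truncation can only reduce $V^{\rm PI}$. Dispatching nothing after period $h$ adds at most $\sum_{t>h}\gamma^t\,t\sum_x\lambda_x$ to the online cost, which tends to zero as $h\to\infty$. $\square$

### 5.2 Tightness

We use the bound of Kingman (1962): a random walk whose steps have mean $-\eta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$.

**Proof of Theorem 2.** A policy in the slack system can imitate any policy in the original system by adding fictitious requests and idling. Hence $V^{\rm on}(0)\ge V^{\rm on}(\epsilon)$.

Take $N\ge\epsilon^{-3}$ destinations, each with rate $1/N$. Put $\rho=(1+\epsilon)/(1-\epsilon)^2\le1+4\epsilon$. Let $d(o,x)=\rho/2$, and let $d(x,x')=\rho$ for $x\ne x'$.

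*Online cost.* Consider a policy of expected cost $V$ in the slack system. Let $y_t$ be the expected number of requests waiting after period $t$, so that $\sum_{t\le h}y_t\le V$. Call two passengers a *pair* if they share both a trip and a destination.

Each visit to a destination uses $(1+\epsilon)/(1-\epsilon)$ units of vehicle time. Trips departing in the first $t$ periods thus make at most $t(1-\epsilon)/(1+\epsilon)+2$ visits. They serve $(1-\epsilon)t-y_t$ passengers in expectation, so the expected number of pairs is at least $\epsilon t/2-y_t-2$.

When the later member of a pair arrives, the other is either waiting or in the same batch. Since the policy is online, the expected number of pairs is at most $\sum_{u\le t}(y_{u-1}+1)/N\le(V+h)/N$. Choosing $t\in[h/2,h]$ with $y_t\le2V/h$ gives
$$\frac{V+h}N+\frac{2V}h+2\ge\frac{\epsilon h}4 .$$
Therefore $\liminf_{h\to\infty}V^{\rm on}(\epsilon)/h\ge\epsilon N/4-1\ge\epsilon N/8$.

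*Perfect-information cost.* Divide time into blocks of $\tau=\lceil15\epsilon N\rceil$ periods, and put $a=\tau/N\in[15\epsilon,16\epsilon]$. Whenever a destination has at least two requests in a block, hold the first until the second arrives and release them as one job. Release every other request as a job on arrival. Serve the jobs in order of release, each in time $\rho$.

A destination has at least two requests in a block with probability between $a^2/3$ and $a^2/2$. The expected number of held requests is thus $O(\epsilon^2N)$.

Let $\xi$ be the work released in a block minus $\tau$. By independence across destinations,
$$\mathbf E\xi\le\big((1+4\epsilon)(1-5\epsilon)-1\big)\tau\le-\epsilon\tau,\qquad\operatorname{Var}\xi=O(\tau).$$
Let $\beta\ge0$ be the largest excess of released work over elapsed time in any run of periods within the block. A period releases no more jobs than it has arrivals. Doob's inequality and $\tau\ge\epsilon^{-2}$ therefore give $\mathbf E\beta^2=O(\epsilon^2\tau^2+\tau)=O(\epsilon^2\tau^2)$.

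Number the blocks backward, with index zero for the current one. The unfinished work at the end of a period is at most
$$\beta_0+\sup_{k\ge0}\sum_{i=1}^k\Big(\xi_i+\frac{\epsilon\tau}2\Big)+\sum_{k\ge0}\Big(\beta_{k+1}-\frac{k\epsilon\tau}2\Big)^+ .$$
By Kingman's bound, its expectation is at most $2\mathbf E\beta+(\operatorname{Var}\xi+\mathbf E\beta^2)/(\epsilon\tau)=O(\epsilon^2N)$. Each job has at most two passengers, and new arrivals and rides cost $O(1)$ per period. Hence $V^{\rm PI}=O(\epsilon^2Nh)$, and the theorem follows. $\square$

### 5.3 Other Batch Sizes and Other Systems

The batch sizes in the experiments of Agussurja et al. (2018) are not Poisson. Such batches add a term that depends only on their dispersion. In both corollaries, $0<\epsilon\le1/3$ and $C'$ is an absolute constant.

**Corollary 1** *Suppose that batch sizes are i.i.d. with mean $\lambda$ and finite variance $\sigma^2$, and that destinations are i.i.d. and independent of the sizes. Form the slack system by deleting each request independently with probability $\epsilon$ and multiplying travel times by $1-\epsilon$. Then*
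$$V^{\rm on}(\epsilon)\le\frac{C'\ln^3(1/\epsilon)}\epsilon\Big(V^{\rm PI}+\frac{1+\sigma^2/\lambda}\epsilon\sum_t\gamma_t\Big).$$

**Proof.** Put $\eta=\epsilon/3$. A stream can be converted online into another stream with a larger mean batch size. We draw the new sizes independently, fill the batches from a first-come-first-served buffer, and pad them with fictitious requests having independent destinations. The output has the required law, because the buffer ignores destinations.

First convert a Poisson stream of mean $(1-\eta)\lambda$ into the given stream. By Kingman's bound, the mean buffer is $O((1+\sigma^2/\lambda)/\eta)$. The perfect-information cost of this Poisson stream thus exceeds $V^{\rm PI}$ by at most that amount times $\sum_t\gamma_t$.

Theorem 1 with slack $\eta$ now gives an online policy for a Poisson stream of mean $(1-\eta)^2\lambda\ge(1-2\eta)\lambda$. Convert the real stream, whose mean is $(1-3\eta)\lambda$, into this stream. The second buffer obeys a bound of the same order. $\square$

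The argument also applies without any routing. Consider finitely many queues with independent Poisson batches and a service facility with a finite state set $\mathcal V$. Each state has a finite nonempty menu of actions. An action removes up to a specified number of requests from each queue, has a nonnegative cost, and moves the facility to a specified state. The period cost is the action cost plus the number of requests left waiting. This model includes batch service, setups, and switchover times.

**Corollary 2** *For every such system, with slack applied only to the arrival rates,*
$$V^{\rm on}(\epsilon)\le\frac{C'\ln^3(1/\epsilon)}\epsilon\Big(V^{\rm PI}+\ln|\mathcal V|\sum_t\gamma_t\Big).$$

**Proof.** Let a plan specify the actions and the labeled requests that they remove, and let $v$ be the state of the facility. Properties (P1)–(P3) hold. With $\kappa=0$, the least score is the perfect-information cost, and $\sum_ve^{-\kappa(v)}=e^{w_t}$ for $w_t=\ln|\mathcal V|$. The proof of Proposition 2 then gives
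$$\mathbf E\sum_t\gamma_tc_t\le V^{\rm PI},\qquad\sum_t\gamma_tH_t\le2\Lambda V^{\rm PI}+\ln|\mathcal V|\sum_t\gamma_t .$$
Propositions 3–5 are unchanged, and we conclude as in Section 5.1. $\square$

## 6 Conclusions

For last-mile ride-sharing with time-homogeneous Poisson demands, we have determined the worst-case value of perfect information up to logarithmic factors. With slack $\epsilon$ in demand and travel time, it lies between orders $\epsilon^{-1}$ and $\epsilon^{-1}\log^3(1/\epsilon)$. A star network with one small vehicle is therefore nearly the worst case. State aggregation plays an unusual role in the proof, where it limits how much the planner's past decisions reveal about the future.

We have not closed the logarithmic gap. The proof also uses constant arrival rates, equal waiting costs, and the freedom to hold requests for more than two periods. Finally, our policy requires exact offline optimization and conditional sampling. Whether a practical policy achieves the same guarantee remains open.
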